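\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\bP{{\mathbb P}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cT{{\mathcal T}}
\def\ff{\varphi}
\def\e{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\sp{\operatorname{span}}
\def\sinc{\operatorname{sinc}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{On the number of pilots needed for greedy recovery of sparse channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Makurin, Malykhin, Ryutin and Temlyakov introduced a parameter $M^+$ that controls the Orthogonal Matching Pursuit (OMP) in highly coherent dictionaries. For a channel with $K$ random delays and $N$ subcarriers they meet their condition with about $K^2\log N$ random pilots. We ask how many pilots are needed when their positions and powers are chosen in the best way, and answer this for $K^{2+\alpha}\le N\le K^\beta$.

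For random delays the condition, with a fixed margin, requires a number of pilots of exact order $K\log N$. An explicit design attains this order. For an arbitrary prescribed set of separated delays the answer is $K\exp((\log K)^{1/2+o(1)})$, so no bound of the form $K(\log N)^C$ is possible. This lower bound is the main result. It holds for the OMP itself, without noise, for every random choice of pilots and powers, and already for the Fourier matrix without oversampling. The obstruction is an arithmetic Kakeya set of delays.
\end{abstract}

\section{Introduction}
\label{In}

This paper is about the choice of sampling points for greedy recovery with the Fourier dictionary. We first describe the problem and the setting, then state the results and compare them with earlier work.

{\bf Motivation. The choice of pilots.} For a subdictionary $\cD_1$ of a dictionary $\cD$, Makurin, Malykhin, Ryutin and Temlyakov \cite{MMRT} defined a quantity $M^+(\cD_1,\cD)$. Their Theorem 1.2 shows that if $M(\cD)+2M^+(\cD_1,\cD)<1$, then the OMP finds the large terms of every noisy signal built from $\cD_1$ and selects no false element. In Subsection 4.3 of \cite{MMRT} this is applied to channel estimation with $m\ge C_\rho K^2\log N$ random pilots.

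Pilots are usually chosen to make the coherence $M(\cD)$ small (see, e.g., \cite{PAM}). The above condition allows $M(\cD)$ to be close to $1$, so quite different pilots may suit it better. This leads to our question: {\it what is the least number of pilots for which the condition, or at least its conclusion, can hold?}

{\bf General setting. The dictionary.} Let $\Omega:=\{0,\dots,N-1\}$ be the set of subcarriers. Fix an oversampling factor $\rho\ge1$ and assume that $Q:=\rho N$ is an integer. Delays are elements of $\Z_Q$, and $|x|$ is the cyclic distance from $x$ to $0$. A set of delays is {\it $\Delta$-separated} if its points are at distance at least $\Delta$ from each other.

A {\it design} is a probability vector $w=(w_n)_{n\in\Omega}$. Its support $\Psi$ is the set of pilots. One can view $w_n$ as the share of power given to the $n$th pilot, or as a window applied by the receiver. The design is {\it flat} if it is uniform on $\Psi$; this is the case treated in \cite{MMRT}. Write $e(t):=e^{2\pi it}$. In $\mathbb C^\Psi$, with the inner product $\<f,h\>:=\sum_n w_nf(n)\overline{h(n)}$, we take the dictionary
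$$
\cD=\{g_x\}_{x\in\Z_Q},\qquad g_x(n):=e(-nx/Q).
$$
Thus $\<g_x,g_y\>=\ff_w(x-y)$, where $\ff_w(x):=\sum_nw_ne(-nx/Q)$. For the flat design on a set $A$ we write $\ff_A$. For $\cD_1=\{g_s\}_{s\in S}$ the two parameters of \cite{MMRT} are
$$
M(w):=\max_{x\ne0}|\ff_w(x)|,\qquad
M^+(S,w):=\max_{x\in\Z_Q}\ \min_{s_0\in S}\sum_{s\in S\setminus\{s_0\}}|\ff_w(x-s)|.
$$

{\bf General setting. Two requirements on a design.} The first requirement is the condition of \cite{MMRT} with a margin $\kappa>0$.

\begin{Definition}
A design $w$ satisfies {\bf C}$(\kappa)$ on $S$ if $M(w)+2M^+(S,w)\le1-\kappa$.
\end{Definition}

Let $\|f\|_\cD:=\max_x|\<f,g_x\>|$. Under {\bf C}$(\kappa)$, with noise of $\cD$-norm at most $\theta$, the suitably stopped OMP selects only true delays and finds all those whose coefficients exceed $2\theta/\kappa$ in modulus \cite[Theorem 1.2]{MMRT}. The second requirement is what remains of this conclusion when there is no noise.

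\begin{Definition}
A set $S$ is recoverable for $w$ if the elements $g_s$, $s\in S$, are linearly independent and, for every nonzero $f=\sum_{s\in S}c_sg_s$, some realization of the OMP applied to $f$ selects only elements $g_s$ with $c_s\ne0$.
\end{Definition}

Condition {\bf C}$(\kappa)$ implies recoverability (see Section \ref{alg}). We prove lower bounds for the weaker requirement as well, and upper bounds for the stronger one. The main result is the following.

\begin{Theorem}\label{T1}
There are absolute constants $c_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, $\Delta\in\mathbb N$, $Q\ge\Delta K^2$, and
$$
L:=\exp\left(c_0(\log K)^{1/2}(\log\log K)^{-3/2}\right).
$$
There is a $\Delta$-separated set $T\subset\Z_Q$, $|T|\le K/2$, such that for every design $w$ with at most $LK$ pilots:
\begin{itemize}
\item[(i)] $M^+(S,w)>L$ for every set $S\supset T$ of $K$ elements;
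\item[(ii)] if $S$ is obtained by adding to $T$ $\lfloor K/2\rfloor$ independent uniform points of $\Z_Q$, then with probability at least $1-1/L-\Delta K^2/Q$ the set $S$ is $\Delta$-separated and is not recoverable.
\end{itemize}
\end{Theorem}

In part (i) the design may even depend on $S$. The next theorem shows that the exponent $1/2$ is correct.

\begin{Theorem}\label{T2}
Let $0<\kappa<1/2$, $N\ge N_0(\rho)$ and $K\le Q$. There is a random set $\Psi\subset\Omega$, whose distribution depends only on $K,N,\rho,\kappa$, with the following property. Suppose that $1\le|S|\le K$ and that the flat design on $\Omega$ satisfies {\bf C}$(2\kappa)$ on $S$. Then, with probability $1-o(1)$, the flat design on $\Psi$ satisfies {\bf C}$(\kappa)$ on $S$ and
$$
|\Psi|\le\kappa^{-2}K\exp\left(C(\log N\log\log N)^{1/2}\right).
$$
Here $C$ is absolute and $o(1)\to0$ as $N\to\infty$, uniformly in $K,S,\kappa$.
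\end{Theorem}

In the next two statements $\rho$, $\alpha>0$ and $\beta$ are fixed, $K\to\infty$, and
\be\label{range}
K^{2+\alpha}\le N\le K^\beta.
\ee
The word {\it separated} alone means $\lceil(\log K)^2\rceil$-separated.

\begin{Corollary}\label{C1}
Let $m^*(K,N)$ be the least $m$ for which there is a random design with at most $m$ pilots such that each separated set of at most $K$ delays is recoverable with probability at least $1/2$. In the range \eqref{range},
$$
m^*(K,N)=K\exp\left((\log K)^{1/2+o(1)}\right).
$$
The same formula holds if only flat designs are allowed, and if recoverability is replaced by {\bf C}$(\kappa)$ with a suitable $\kappa=\kappa(\rho)>0$.
\end{Corollary}

For the random delays considered in \cite{MMRT} the answer is different.

\begin{Theorem}\label{T3}
Assume \eqref{range} and let $S$ be a uniformly random $K$-element subset of $\Z_Q$. There are $\kappa=\kappa(\rho)>0$, $C=C(\rho,\beta)$ and an absolute $c>0$ such that:
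\begin{itemize}
\item[(i)] an explicit design with at most $CK\log N$ pilots satisfies {\bf C}$(\kappa)$ on $S$ with probability $1-o(1)$;
\item[(ii)] the same holds for some flat design with at most $CK(\log N)^3$ pilots;
\item[(iii)] for $0<\kappa'\le1$, a design that satisfies {\bf C}$(\kappa')$ on $S$ with probability at least $1/2$ has at least $cK\log N/\log(4/\kappa')$ pilots.
\end{itemize}
\end{Theorem}

We now compare these statements with known results. For one fixed signal the OMP needs only $O(K\log N)$ Gaussian measurements \cite{TG}. For independent Fourier samples, coherence gives recovery of all $K$-sparse signals from $O(K^2\log N)$ samples \cite{KR}, and Rauhut \cite{Ra} showed that a nearly linear number of such samples cannot serve all signals. His argument uses the distribution of the samples. We know of no earlier lower bound beyond $K\log N$ that concerns a prescribed support and covers all Fourier designs.

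If false elements are tolerated and $CK$ iterations are allowed, then for $\rho=1$ it is enough to take $K(\log N)^{O(1)}$ independent samples (see \cite{Z} and \cite[Theorem 1.1]{MMRT}). By Theorem \ref{T1}, avoiding false elements costs more than any power of the logarithm, however the samples are chosen.

The set $T$ comes from a construction of Green and Ruzsa \cite{GR}. The closest earlier use of such sets is by Bakshi, Conway, Koml\'os, Kuszmaul and Westover \cite{BCKKW}, who showed that they overload a bin of modular linear hashing for every seed. In our language, linear hashing corresponds to pilots forming an arithmetic progression. Here we must handle arbitrary pilots and weights, and then show that the overload makes the algorithm itself fail.

Section \ref{alg} contains the facts about the OMP that we need. Theorems \ref{T1}, \ref{T2} and \ref{T3} are proved in Sections \ref{low}, \ref{up} and \ref{rand}, respectively.

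\section{The greedy algorithm and recoverable sets}
\label{alg}

{\bf Orthogonal Matching Pursuit (OMP).} Put $f_0:=f$. As long as $f_{j-1}\neq0$, choose $x_j$ with $|\<f_{j-1},g_{x_j}\>|=\|f_{j-1}\|_\cD$, and let $f_j$ be $f$ minus its orthogonal projection onto $\sp(g_{x_1},\dots,g_{x_j})$.

Suppose that {\bf C}$(\kappa)$ holds on $S$, and let $f=\sum_{s\in S}c_sg_s$ with $\max|c_s|=|c_{s_0}|=1$. As in \cite{MMRT}, for every $x$ outside the support of $c$,
\be\label{basic}
|\<f,g_{s_0}\>|\ge1-M^+(S,w),\qquad |\<f,g_x\>|\le M(w)+M^+(S,w).
\ee
Hence $f\ne0$ and the first choice lies in the support of $c$. The same applies to every residual, so $S$ is recoverable.

Subsets of a recoverable set are recoverable. So are its translates, since multiplication by $g_y$ is a unitary map taking $g_x$ to $g_{x+y}$.

Let $\sigma$ be the uniform probability measure on $\Z_Q$, and let $\|\cdot\|_p$ be the norm of $L_p(\sigma)$. Denote by $\cT(\Psi)$ the space of polynomials $F(x)=\sum_{n\in\Psi}b_ne(-nx/Q)$. Each of them has a unique representation
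\be\label{rep}
F(x)=\<g_x,h\>,\qquad\text{and then}\qquad \|h\|^2=\sum_{n\in\Psi}|b_n|^2/w_n.
\ee
Let $P_S$ be the orthogonal projection onto $\sp(g_s:s\in S)$, and put
$$
v_S(x):=\|g_x-P_Sg_x\|^2.
$$
If the $g_s$, $s\in S$, are independent, let $\{g_s^*\}$ be the dual basis of their span and put $\lambda^S_s(x):=\<g_x,g_s^*\>$. Then
$$
P_Sg_x=\sum_{s\in S}\lambda_s^S(x)g_s,\qquad \lambda_s^S\in\cT(\Psi),\qquad \lambda_s^S(s)=1.
$$
Writing $S\setminus r$ for $S\setminus\{r\}$, we also have
\be\label{dual}
g_r^*=\frac{g_r-P_{S\setminus r}g_r}{v_{S\setminus r}(r)},\qquad \|g_r^*\|^2=\frac1{v_{S\setminus r}(r)},\qquad r\in S.
\ee
Part (a) of the next lemma is the necessity of Tropp's exact recovery condition \cite{Tr}.

\begin{Lemma}\label{Lrec}
Let $S$ be recoverable.

(a) For every $x\in\Z_Q$ we have $\sum_{s\in S}|\lambda_s^S(x)|\le1$.

(b) If $F(x)=\<g_x,h\>$ and $S_1,S_2\subset S$ are disjoint, then
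$$
\sum_{r\in S_1}\sum_{s\in S_2}\frac{|\lambda_s^{S\setminus r}(r)|}{v_{S\setminus r}(r)}\bigl(|F(r)|-|F(s)|\bigr)^2\le\|h\|^2.
$$
\end{Lemma}

\begin{proof}
(a) Take $f\in\sp(g_s:s\in S)$ such that $|\<g_s,f\>|=1$ and $\lambda^S_s(x)\<g_s,f\>=|\lambda^S_s(x)|$ for all $s\in S$. The OMP can make its first choice in $S$, so $\|f\|_\cD=1$. On the other hand, $\<g_x,f\>=\sum_s|\lambda_s^S(x)|$.

(b) Let $\gamma_{rs}:=\<g_r^*,g_s^*\>$. By \eqref{dual}, $\gamma_{rr}=1/v_{S\setminus r}(r)$ and $\gamma_{rs}=-\lambda_s^{S\setminus r}(r)\gamma_{rr}$ for $s\ne r$. Part (a) for $S\setminus r$ gives $\sum_{s\ne r}|\gamma_{rs}|\le\gamma_{rr}$. Since $P_Sh=\sum_s\overline{F(s)}g_s^*$, we get
\begin{align*}
\|h\|^2&\ge\sum_r\gamma_{rr}|F(r)|^2-\sum_{r\ne s}|\gamma_{rs}||F(r)||F(s)|\\
&\ge\frac12\sum_{r\ne s}|\gamma_{rs}|\bigl(|F(r)|-|F(s)|\bigr)^2.
\end{align*}
It remains to keep the pairs in $S_1\times S_2$ and $S_2\times S_1$.
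\end{proof}

\section{Lower bounds for arbitrary designs}
\label{low}

Each of our two requirements yields a polynomial in $\cT(\Psi)$ with small $L_1$ norm. Such a polynomial forces a large part of $\Psi$ to be additively structured. That part cannot distinguish the terms of a long progression with a certain difference, and $T$ will contain a progression with every difference that can arise.

Throughout this section $K$ is large and
$$
\ell:=\left(\frac{\log K}{\log\log K}\right)^{1/2},\quad k:=\lceil e^\ell\rceil,\quad B:=e^{\ell/100},\quad D:=\lfloor Ke^{\ell^2/10}\rfloor.
$$
We also put $W:=L^2$. Since $\log W=2c_0\ell/\log\log K$, we have $W=B^{o(1)}$. Note that $k\ge B^{100}$.

\subsection{Some known results from additive combinatorics}

For a finite subset $A$ of an abelian group, let $\mathsf E(A)$ be the number of solutions of $a_1+a_2=a_3+a_4$ in $A$, and let $uA$ be the $u$-fold sumset. We use the Balog--Szemer\'edi--Gowers theorem.

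\begin{Theorem}[{see \cite[Section 2.5]{TV}}]\label{BSG}
If $\mathsf E(A)\ge|A|^3/Z$ with $Z\ge2$, then some $A'\subset A$ satisfies $|A'|\ge Z^{-C}|A|$ and $|A'+A'|\le Z^C|A'|$, where $C$ is absolute.
\end{Theorem}

A {\it convex coset progression} of dimension $r$ is a set $P=H+\psi(\mathcal B\cap\Z^r)$. Here $H$ is a subgroup, $\psi$ is a homomorphism defined on $\Z^r$, and $\mathcal B\subset\mathbb R^r$ is a convex body symmetric about $0$. We need Raghavan's bound in the Freiman--Ruzsa theorem.

\begin{Theorem}[{\cite[Theorem 1.4]{Rag}}]\label{FR}
If $|A+A|\le Z|A|$, then $A$ is covered by at most $e^\eta$ translates of a convex coset progression of dimension at most $\eta$ and size at most $e^\eta|A|$, where $\eta\le C\log(3Z)\log\log(3Z)$ and $C$ is absolute.
\end{Theorem}

For a convex coset progression $P$ of dimension $r$,
\be\label{growth}
|uP|\le(2u+1)^r|P|.
\ee
Indeed, take a maximal set $Y$ of lattice points in the dilate $u\mathcal B$ whose nonzero differences lie outside $\mathcal B$. Comparison of volumes gives $|Y|\le(2u+1)^r$, and maximality gives $uP\subset\psi(Y)+P$.

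The next lemma is the construction of \cite[Section 5]{GR} with our parameters.

\begin{Lemma}\label{Kak}
There is a set of integers $T_0\subset[0,K^2)$, $|T_0|\le K/2$, which contains a $k$-term arithmetic progression with difference $d$ for every $1\le d\le D$.
\end{Lemma}

\begin{proof}
Let $q$ be the product of the first $t$ odd primes, with $t$ minimal such that $q\ge D$. By the prime number theorem, $t=(1+o(1))\ell^2$ and $q=O(D\log K)$. Put
$$
T_0:=\{(d^2\bmod q)+jd:\ 1\le d\le D,\ 0\le j<k\}\subset[0,kq).
$$
Fix $j$ and a prime $p\mid q$. Completing the square shows that $d^2+jd$ takes at most $(p+1)/2\le2p/3$ values modulo $p$. So it takes at most $(2/3)^tq$ values modulo $q$, and each has $k$ representatives in $[0,kq)$. Therefore
$$
|T_0|\le k^2(2/3)^tq\le K\exp\bigl((0.1-\log1.5+o(1))\ell^2\bigr)\le K/2.
$$
Finally, $kq=K^{1+o(1)}\le K^2$.
\end{proof}

We define $T:=\{\Delta x:x\in T_0\}\subset\Z_Q$. It is $\Delta$-separated because $Q\ge\Delta K^2$.

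\subsection{Polynomials with small $L_1$ norm}

The passage from a small $L_1$ norm to Theorems \ref{BSG} and \ref{FR} follows a known scheme (see \cite{GS}). We also use the Fej\'er kernel
$$
\mathcal K_D(t):=\sum_{|d|<D}(1-|d|/D)e(dt)\ge0,\qquad \mathcal K_D(0)=D,
$$
as in the theory of power sums \cite[Chapter 5]{Mo}.

\begin{Lemma}\label{Lmain}
Let $c_0$ be a sufficiently small absolute constant. Suppose that $F(x)=\sum_{n\in\Psi}b_ne(-nx/Q)$ satisfies
$$
|\Psi|\le WK,\qquad \|F\|_\infty\ge1,\qquad \|F\|_1\le W/K.
$$
Then there are a set $A\subset\Psi$ and a progression $\Pi=\{a+jd:0\le j<k\}\subset T$ of $k$ distinct points such that
\be\label{struct}
|A|\ge\frac KB,\qquad \min_{n\in A}|b_n|\ge\frac1{BK},\qquad \min_{|j|<k}|\ff_A(jd)|^2\ge\frac12.
\ee
\end{Lemma}

\begin{proof}
We have $|b_n|\le W/K$. Since $\sum|b_n|\ge1$, we also have $\|F\|_2^2\ge1/(WK)$. By H\"older's inequality,
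$$
\|F\|_4^4\ge\|F\|_2^6\|F\|_1^{-2}\ge1/(W^5K).
$$
Let $\tau:=1/(2W^2K)$ and $A_0:=\{n:|b_n|\ge\tau\}$. Note that $\tau\ge1/(BK)$. Let $F_0$ be the part of $F$ with frequencies in $A_0$. Then
$$
\|F-F_0\|_4^4\le\tau^4(WK)^3=1/(16W^5K).
$$
The triangle inequality gives $\|F_0\|_4^4\ge1/(16W^5K)$, while $\|F_0\|_4^4\le(W/K)^4\mathsf E(A_0)$. Hence
$$
|A_0|^3\ge\mathsf E(A_0)\ge\frac{K^3}{16W^9}\ge\frac{|A_0|^3}{16W^{12}}.
$$
Theorem \ref{BSG} gives $A_1\subset A_0$ with $|A_1|\ge W^{-C}K$ and $|A_1+A_1|\le W^C|A_1|$.

Apply Theorem \ref{FR} to $A_1$. We have $\eta\le C'\log W\log\log K=2C'c_0\ell$, and we fix $c_0$ so that $\eta\le\ell/200$. Let $A$ be the largest intersection of $A_1$ with one of the covering translates. Then $|A|\ge e^{-\eta}W^{-C}K\ge K/B$, and the first two claims are proved.

Put $u:=\lceil2k^2\log D\rceil$, so that $2u+1\le e^{3\ell}$. By \eqref{growth},
$$
|uA|\le e^{3\ell\eta}e^\eta WK\le D/2.
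$$
Write $\ff_A(x)^u=\sum_{y\in uA}p_ye(-yx/Q)$, where $(p_y)$ is a probability vector. Then
$$
\sum_{|i|<D}\Bigl(1-\frac{|i|}D\Bigr)|\ff_A(\Delta i)|^{2u}
=\sum_{y,y'}p_yp_{y'}\mathcal K_D\Bigl(\frac{\Delta(y-y')}Q\Bigr)\ge D\sum_yp_y^2\ge2.
$$
The term $i=0$ equals $1$, and the other weights add up to $D-1$. So for some $d=\Delta i$ with $1\le i<D$ we have $|\ff_A(d)|^{2u}\ge1/D$. It follows that
$$
1-|\ff_A(d)|^2\le(\log D)/u\le1/(2k^2).
$$
Now $1-|\ff_A(x)|^2$ is the mean of $2\sin^2(\pi(n-n')x/Q)$ over $n,n'\in A$, and $|\sin jt|\le|j||\sin t|$. Therefore $1-|\ff_A(jd)|^2\le1/2$ for $|j|<k$. By Lemma \ref{Kak}, $T$ contains a $k$-term progression with difference $d$.
\end{proof}

\subsection{The parameter $M^+$. Proof of Theorem \ref{T1}(i)}

Suppose that $M^+(S,w)\le L$. Then
\be\label{row}
\sum_{s\in S}|\ff_w(x-s)|\le L+1\le W\qquad\text{for all }x.
\ee
Averaging over $x$ gives $\|\ff_w\|_1\le W/K$, so Lemma \ref{Lmain} applies to $F=\ff_w$. By \eqref{struct}, $w_n\ge B^{-2}/|A|$ for $n\in A$. The kernel $\mathcal K_k$ is nonnegative, and hence
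\begin{align*}
\sum_{|j|<k}\Bigl(1-\frac{|j|}k\Bigr)|\ff_w(jd)|^2
&=\sum_{n,n'}w_nw_{n'}\mathcal K_k\Bigl(\frac{d(n-n')}Q\Bigr)\\
&\ge B^{-4}\sum_{|j|<k}\Bigl(1-\frac{|j|}k\Bigr)|\ff_A(jd)|^2\ge\frac k{2B^4}.
\end{align*}
By \eqref{row} with $x=a$, the left side is at most $2W$. This contradicts $k\ge B^{100}$. \qed

\subsection{Failure of the OMP. Proof of Theorem \ref{T1}(ii)}

A large $M^+$ does not by itself exclude recoverability, so a further argument is needed. We apply Lemma \ref{Lrec}(b) to a polynomial that is large on $\Pi$ and small at most of the random delays. The weights may have very different sizes, and a quantile $v_0$ will select the relevant scale.

Let $m:=|\Psi|\le LK$, $J:=\lfloor K/2\rfloor$ and $\e:=1/(4L)$. Let $r_1,\dots,r_J$ be the random points and $R_j:=\{r_1,\dots,r_j\}$. Define two events:
\begin{itemize}
\item $\cH_j$: the points $r_1,\dots,r_j$ are distinct and $R_j$ is recoverable;
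\item $\cG_j$: these points are distinct, lie outside $T$, and $T\cup R_j$ is recoverable.
\end{itemize}
Both events are symmetric in $r_1,\dots,r_j$ and decrease with $j$, and $\cG_j\subset\cH_j$.

The probability that some $r_i$ is at distance less than $\Delta$ from $T\cup R_{i-1}$ is at most $\Delta K^2/Q$. It is therefore enough to prove that $\bP(\cG_J)<4\e$. Assume the contrary. By the pigeonhole principle, we can fix $j\in(J/2,J]$ with
\be\label{step}
\bP(\cG_{j-1}\setminus\cG_j)+\bP(\cH_{j-1}\setminus\cH_j)\le4/J\le10/K.
\ee
Note that $j\ge K/5$. We write $R:=R_{j-1}$ and $r:=r_j$.

{\bf Step 1. A test polynomial.} The random variable $v_R(r)$ takes finitely many values and is positive on $\cH_j$. Since $\bP(\cH_j)\ge4\e$, there is $v_0>0$ with
\be\label{quant}
\bP\bigl(\cH_j\cap\{v_R(r)>v_0\}\bigr)\le\e\le\bP\bigl(\cH_j\cap\{v_R(r)\ge v_0\}\bigr).
\ee
On $\cH_j$, Lemma \ref{Lrec}(a) gives $\sum_{i\le j}\|\lambda_{r_i}^{R_j}\|_1\le1$. By symmetry, $\E(\mathbf 1_{\cH_j}\|\lambda_r^{R_j}\|_1)\le1/j$. So there is an outcome in $\cH_j$ for which
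$$
v_R(r)\ge v_0,\qquad \|\lambda_r^{R_j}\|_1\le1/(\e j)\le W/K.
$$
Let $b_n$ be the coefficients of this particular polynomial $\lambda_r^{R_j}$. By \eqref{rep} and \eqref{dual}, $\sum_n|b_n|^2/w_n\le1/v_0$. Lemma \ref{Lmain} gives $A$ and $\Pi=\{a+id:0\le i<k\}$. From now on these objects are fixed and are not random.

Put $F(x):=\ff_A(x-a)$ and write $F(x)=\<g_x,h\>$. By \eqref{rep} and \eqref{struct},
\be\label{hn}
\|h\|^2=\frac1{|A|^2}\sum_{n\in A}\frac1{w_n}\le\frac{(BK)^2}{|A|^2}\sum_{n\in A}\frac{|b_n|^2}{w_n}\le\frac{B^4}{v_0}.
\ee
Let $X:=\{x:|F(x)|>1/5\}$. Since $\|F\|_2^2=1/|A|$ and $|F|\ge2^{-1/2}$ on $\Pi$, we have
\be\label{X}
\sigma(X)\le25B/K,\qquad |F(s)|-|F(x)|\ge1/2\quad(s\in\Pi,\ x\notin X).
\ee

{\bf Step 2. An upper estimate.} Let $U(R):=\{x:v_R(x)\le v_0\}$. On $\cG_{j-1}$ define
$$
Y(R,x):=\mathbf 1_{U(R)\setminus X}(x)\sum_{s\in\Pi}|\lambda_s^{T\cup R}(x)|.
$$
By Lemma \ref{Lrec}(a), $0\le Y\le1$.

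On $\cG_j$ we apply Lemma \ref{Lrec}(b) to $S=T\cup R_j$, with $S_1=R_j$ and $S_2=\Pi$. If $r_i\in U(R_j\setminus r_i)$, then $v_{S\setminus r_i}(r_i)\le v_{R_j\setminus r_i}(r_i)\le v_0$. Together with \eqref{hn} and \eqref{X} this gives
$$
\sum_{i\le j}Y(R_j\setminus r_i,r_i)\le4v_0\|h\|^2\le4B^4\qquad\text{on }\cG_j.
$$
By symmetry and \eqref{step},
\be\label{Yup}
\E\bigl(\mathbf 1_{\cG_{j-1}}Y(R,r)\bigr)\le\frac{4B^4}j+\frac{10}K\le\frac{30B^4}K.
\ee

{\bf Step 3. A lower estimate.} Write $U=U(R)$. Let $\{F_i\}$ be an orthonormal basis of $\cT(\Psi)|_U$ in $L_2(U,\sigma)$, and put $\chi:=\sum_i|F_i|^2$. The function $\chi$ does not depend on the basis, $\int_U\chi\,d\sigma\le m$, and
\be\label{chr}
|G(x)|^2\le\chi(x)\int_U|G|^2d\sigma\qquad(G\in\cT(\Psi),\ x\in U).
\ee
Let $U'(R):=\{x\in U:\chi(x)\le m/\e\}$. Then $\sigma(U\setminus U'(R))\le\e$.

We have $U'(R+y)=U'(R)+y$. The event $\cH_{j-1}$ and the distribution of $(r_1,\dots,r_{j-1})$ are invariant under translations. Hence the probability of $\cH_{j-1}\cap\{x\notin U'(R)\}$ does not depend on $x$, and we may replace $x$ by the independent uniform point $r$. By \eqref{step} and \eqref{quant}, this probability is at most $10/K+\e+\e\le3\e$. Since $\cG_{j-1}\subset\cH_{j-1}$ and $\bP(\cG_{j-1})\ge4\e$, we obtain
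\be\label{each}
\bP\bigl(\cG_{j-1}\cap\{s\in U'(R)\}\bigr)\ge\e\qquad\text{for every }s\in\Pi.
\ee

On $\cG_{j-1}$ the polynomials $\lambda_s=\lambda_s^{T\cup R}$ satisfy $\lambda_s(s)=1$ and $\sum_s|\lambda_s|\le1$. So \eqref{chr} gives
$$
\int Y(R,x)\,d\sigma(x)\ge\sum_{s\in\Pi}\int_U|\lambda_s|^2d\sigma-\sigma(X)\ge\frac\e m|\Pi\cap U'(R)|-\sigma(X).
$$
Taking expectations and using \eqref{X} and \eqref{each}, we find
$$
\E\bigl(\mathbf 1_{\cG_{j-1}}Y(R,r)\bigr)\ge\frac{k\e^2}m-\frac{25B}K\ge\frac k{16L^3K}-\frac{25B}K.
$$
Comparison with \eqref{Yup} yields $k\le880L^3B^4$. This contradicts $k\ge B^{100}$, and Theorem \ref{T1} is proved. \qed

\section{Pilots for a prescribed set of delays}
\label{up}

\subsection{Comparison with the full band}

For a function $F$ on $\Z_Q$ and a nonempty set $S$ put
$$
[F]_S:=\max_x\sum_{s\in S}|F(x-s)|.
$$
This is a translation-invariant norm, and $[F]_S\ge\|F\|_\infty$. We write $\hat u(x):=\sum_nu_ne(-nx/Q)$.

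\begin{Lemma}\label{Lpert}
Let $w^0$ satisfy {\bf C}$(2\kappa)$ on $S$. Let $u\ge0$ be a function on $\Omega$ with $[\hat u-\ff_{w^0}]_S\le\kappa/4$. Then $t:=\hat u(0)$ satisfies $|t-1|\le\kappa/4$, and the design $w:=u/t$ satisfies {\bf C}$(\kappa)$ on $S$.
\end{Lemma}

\begin{proof}
The first claim follows from $\ff_{w^0}(0)=1$. Next, $tM(w)\le M(w^0)+\kappa/4$ and $tM^+(S,w)\le M^+(S,w^0)+\kappa/4$. Thus
$$
M(w)+2M^+(S,w)\le\frac{1-5\kappa/4}{1-\kappa/4}\le1-\kappa.
$$
\end{proof}

\begin{Lemma}\label{Lunion}
Let the flat design on $\Omega$ satisfy {\bf C}$(2\kappa)$ on $S$. Suppose that $\Omega$ is partitioned into classes $\Omega_1,\dots,\Omega_I$, some possibly empty, and that
$$
\Bigl|\sum_{n\in\Omega_i}e(-nx/Q)\Bigr|\le\frac NIH(x)\quad\text{for all }i,x,\qquad [H]_S\le\Gamma.
$$
Keep each class independently with probability $\gamma:=\min(1,C\kappa^{-2}\Gamma^2I^{-1}\log Q)$, where $C$ is a large absolute constant. Let $\Psi$ be the union of the classes kept. With probability at least $1-4/Q$, the flat design on $\Psi$ satisfies {\bf C}$(\kappa)$ on $S$ and
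$$
|\Psi|\le2C\kappa^{-2}\Gamma^2(N/I)\log Q.
$$
\end{Lemma}

\begin{proof}
Note that $\Gamma\ge H(0)\ge1$. The case $\gamma=1$ is clear. Otherwise put $u:=\mathbf 1_\Psi/(\gamma N)$, and let $\xi_i$ indicate that $\Omega_i$ is kept. For each $x$,
$$
\hat u(x)-\ff_\Omega(x)=\frac{H(x)}{\gamma I}\sum_i(\xi_i-\gamma)a_i
$$
with nonrandom $|a_i|\le1$. Apply Bernstein's inequality to the real and imaginary parts. The last sum exceeds $\gamma I\kappa/(4\Gamma)$ in modulus with probability at most $4\exp(-c\gamma I\kappa^2/\Gamma^2)\le4Q^{-2}$. Outside the union of these $Q$ events, $[\hat u-\ff_\Omega]_S\le\kappa/4$. Lemma \ref{Lpert} gives {\bf C}$(\kappa)$ and $|\Psi|\le2\gamma N$.
\end{proof}

\begin{Lemma}\label{Lfull}
There is $\kappa=\kappa(\rho)\in(0,1/2)$ such that, for large $K$ and $N$, the following two designs satisfy {\bf C}$(2\kappa)$ on every separated set of at most $K$ delays: the flat design on $\Omega$, and the convolution square $w^\triangle$ of the uniform distribution on $\{0,\dots,\lfloor N/2\rfloor-1\}$.
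\end{Lemma}

\begin{proof}
Let $N'$ be $N$ or $\lfloor N/2\rfloor$. The flat design on $\{0,\dots,N'-1\}$ has
$$
|\ff(x)|=\frac{|\sin(\pi N'x/Q)|}{N'|\sin(\pi x/Q)|}\le\frac{2\rho}{|x|}.
$$
This is at most $1/2$ for $|x|\ge4\rho$. For each of the finitely many other $x\ne0$, $|\ff(x)|$ tends to a limit less than $1$ as $N\to\infty$. So $M\le1-3\kappa$ for some $\kappa(\rho)>0$.

If $S$ is $\Delta$-separated, its $i$th nearest point to $x$ is at distance at least $(i-1)\Delta/2$ from $x$. Hence $M^+\le4\rho(1+\log K)/\Delta$, which tends to $0$ for $\Delta\ge(\log K)^2$. Passing to the convolution square replaces $\ff$ by $\ff^2$ and does not increase $M$ or $M^+$.
\end{proof}

\subsection{Pilots defined by linear codes. Proof of Theorem \ref{T2}}

Sparse Fourier algorithms use structured samples to hash frequencies into bins (see, e.g., \cite{HIKP}). We need every bin to be light. We therefore hash the digits of the delays over a finite field and use the following theorem of Dhar and Dvir, quoted with their parameter $\tau=1$. A related passage from a torus to a finite field was used for lattice coverings in \cite{ORW}.

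\begin{Theorem}[{\cite[Theorem 2.1]{DD}}]\label{DDT}
Let $b\ge5$, $0<\delta<1$, and let $p\ge64b/\delta^2$ be prime. Let $Y\subset\F_p^b$ and $p^r<|Y|\le p^{r+1}$, where $4\le r\le b-1$. Let $V$ be a uniformly random subspace of codimension $r-3$. With probability at least $1-\delta$, every coset of $V$ contains at most $2|Y|/p^{r-3}\le2p^4$ points of $Y$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\Lambda:=(\log N\log\log N)^{1/2}$. Choose a prime $p\in[e^\Lambda,3e^\Lambda]$ and define $b$ by $p^{b-1}<Q\le p^b$. Then $b\sim(\log N/\log\log N)^{1/2}$. For $n=\sum_{i<b}n_ip^i$, let $\mathbf n:=(n_0,\dots,n_{b-1})\in\F_p^b$ be its vector of digits. For real $\theta$ let
$$
\mathbf d(\theta):=\bigl(\lfloor p\{p^i\theta\}\rfloor\bigr)_{0\le i<b}\in\F_p^b
$$
be the first $b$ digits of its fractional part. The map $s\mapsto\mathbf d(s/Q)$ is injective on $\Z_Q$, because $p^b\ge Q$.

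If $K\le p^4$, put $V:=\F_p^b$. Otherwise take $V$ as in Theorem \ref{DDT}, where $p^r<K\le p^{r+1}$, and apply that theorem to a $K$-element set containing the image of $S$. In both cases the distribution of $V$ does not depend on $S$, and $p^b/|V|\le K$. With probability at least $1-8(b/p)^{1/2}=1-o(1)$,
\be\label{load}
|\{s\in S:\mathbf d(s/Q)\in y+V\}|\le2p^4\qquad\text{for all }y\in\F_p^b.
\ee

Partition $\Omega$ according to the coset of $V^\perp$ that contains $\mathbf n$. There are $I=|V|$ classes, so $N/I\le K$. The indicator of the coset $y+V^\perp$ is $I^{-1}\sum_{z\in V}e(z\cdot(\mathbf n-y)/p)$. Thus in Lemma \ref{Lunion} we can take
$$
H(x):=\frac1N\sum_{z\in V}\Bigl|\sum_{n<N}e(z\cdot\mathbf n/p-nx/Q)\Bigr|.
$$

We estimate $[H]_S$ under \eqref{load}. The complete sum factors:
$$
G_z(\theta):=\sum_{n<p^b}e(z\cdot\mathbf n/p-n\theta)=\prod_{i<b}\ \sum_{u=0}^{p-1}e\bigl(u(z_i/p-p^i\theta)\bigr).
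$$
The sum over $n<N$ is the convolution of $G_z$ with $\sum_{n<N}e(-n\theta)$, whose $L_1[0,1]$ norm is at most $1+\log N$. Therefore
\be\label{H}
[H]_S\le\frac{1+\log N}N\,\sup_{\theta\in\mathbb R}\sum_{s\in S}\sum_{z\in V}|G_z(\theta-s/Q)|.
\ee
Fix $\theta$. For a pair $(s,z)$ put $y:=z-\mathbf d(\theta)+\mathbf d(s/Q)$, with coordinates represented in $(-p/2,p/2)$. Then
$$
z_i/p-p^i(\theta-s/Q)\equiv(y_i+\vartheta_i)/p\pmod 1,\qquad|\vartheta_i|<1.
$$
Summing the geometric series gives $|G_z(\theta-s/Q)|\le p^b\prod_i\omega(y_i)$, where $\omega(j):=1$ for $|j|\le1$ and $\omega(j):=1/(2|j|-2)$ otherwise. We have $\sum_{|j|<p/2}\omega(j)\le4+\log p$. By \eqref{load}, each $y$ comes from at most $2p^4$ pairs $(s,z)$. Since $p^b<p\rho N$, inequality \eqref{H} yields
$$
[H]_S\le\Gamma:=2\rho p^5(1+\log N)(4+\log p)^b\le e^{C\Lambda}.
$$
The number $\Gamma$ does not depend on $S$. Lemma \ref{Lunion} completes the proof.
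\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The upper bound follows from Lemma \ref{Lfull} and Theorem \ref{T2}, since $\log N\le\beta\log K$. If $\Psi$ is empty or too large, we replace it by $\{0\}$.

For the lower bound, take a random design with at most $LK$ pilots. Independently of it, take $S$ as in Theorem \ref{T1}(ii) with $\Delta=\lceil(\log K)^2\rceil$. By Fubini's theorem, some fixed separated set is recoverable with probability $o(1)$.
\end{proof}

\section{Random delays. Proof of Theorem \ref{T3}}
\label{rand}

Under \eqref{range}, $K$ independent uniform delays are distinct and separated with probability $1-o(1)$. So in (i) and (ii) we may use independent delays. Take $\kappa$ from Lemma \ref{Lfull}. If $\Sigma$ is a sum of independent random variables with values in $[0,a]$, then Chernoff's bound gives
\be\label{Ch}
\bP(\Sigma>t)\le\exp\bigl((2\E\Sigma-t)/a\bigr).
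\ee

{\bf (i) An explicit design.} We superpose grids with prime numbers of nodes, an idea used in \cite{AIKPS} and \cite{Iw}. For a prime $p\le Q$ put
$$
\nu_p(n):=\frac1p\sum_{a\in\Z}\bigl(1-|n-aQ/p|\bigr)_+.
$$
This is a probability vector on $\Z_Q$ with at most $2p$ nonzero entries, and $\int\hat\nu_p\,d\sigma=\nu_p(0)=1/p$. Let $\sinc t:=\sin(\pi t)/(\pi t)$. Poisson summation gives
$$
\hat\nu_p(x)=\sum_{l\in\Z:\ p\mid x+lQ}\sinc^2(x/Q+l),\qquad \sum_{l\in\Z}\sinc^2(x/Q+l)=1.
$$
For an integer $x$ with $0<|x|\le Q/2$, the nonzero number $x+lQ$ has at most $\log(Q(|l|+1))/\log K$ prime divisors greater than $K$. Hence, for large $K$,
$$
\sum_{K<p\le Q}\hat\nu_p(x)\le\frac{\log Q+O(1)}{\log K}\le2\beta.
$$

Let $\e:=\kappa/(12\rho)$ and $J:=\lceil8\beta\e^{-1}\log Q\rceil$. Let $\nu$ be the average of $\nu_p$ over the first $J$ primes greater than $4K/\e$. These primes are less than $8K/\e$ for large $K$, so $\nu$ has $O(K\log N)$ nonzero entries. Moreover,
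$$
\hat\nu=\mathbf 1_{\{0\}}+\zeta,\qquad 0\le\zeta\le2\beta/J,\qquad \int\zeta\,d\sigma\le\e/(4K).
$$
By \eqref{Ch} and a union bound over $x$, we have $[\zeta]_S\le\e$ with probability at least $1-1/Q$.

Put $u_n:=Qw^\triangle_n\nu(n)$. Then
$$
\hat u(x)=\ff_{w^\triangle}(x)+\sum_{y\in\Z_Q}\ff_{w^\triangle}(y)\zeta(x-y).
$$
By Parseval's identity, $\sum_y|\ff_{w^\triangle}(y)|=Q/\lfloor N/2\rfloor\le3\rho$. Thus $[\hat u-\ff_{w^\triangle}]_S\le3\rho\e=\kappa/4$. By Lemmas \ref{Lpert} and \ref{Lfull}, the design proportional to $w^\triangle\nu$ has the required property.

{\bf (ii) A flat design.} Split $\Omega$ into $I=\lceil N/K\rceil$ intervals of length at most $K$. In Lemma \ref{Lunion} we can take $H(x)=2\min(1,Q/(2K|x|))$. Since $\int H\,d\sigma=O(K^{-1}\log K)$, inequality \eqref{Ch} gives $[H]_S\le C\log Q$ with probability at least $1-1/Q$. Lemma \ref{Lunion} then gives $O(K(\log N)^3)$ pilots. By Fubini's theorem, one such set works for all but a fraction $o(1)$ of the sets $S$.

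{\bf (iii) The lower bound.} Put $f_S:=\sum_{s\in S}g_s$. If {\bf C}$(\kappa')$ holds on $S$, then $\|f_S\|_\cD\le3/2$. Suppose that it also holds on another $K$-element set $S'$. Testing against $g_s$ with $s\in S\setminus S'$ and using \eqref{basic}, we get
$$
\|f_S-f_{S'}\|_\cD\ge1-M^+(S,w)-M(w)-M^+(S',w)\ge\kappa'.
$$
The space $\mathbb C^\Psi$ has real dimension $2|\Psi|$, so comparison of volumes gives $\frac12\binom QK\le(1+3/\kappa')^{2|\Psi|}$. It remains to note that $\binom QK\ge(Q/K)^K\ge N^{K/2}$. \qed

\section{Discussion}

{\bf Comment on the additive input.} Theorem \ref{FR} is quoted from a preprint. It enters only through the inequality $\eta\le\ell/200$ in Lemma \ref{Lmain}. The published bound $\eta=O(\log^{3+o(1)}(2Z))$ of Sanders and Konyagin \cite{Sa} gives Theorem \ref{T1} with $L=\exp((\log K)^{1/6-o(1)})$ by the same proof. This already excludes $K(\log N)^C$ pilots in the range \eqref{range}.

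{\bf Comment on the quantifiers.} As in Theorem 1.2 of \cite{MMRT}, a design must serve all signals with delays in $S$. The signal on which recovery fails in Theorem \ref{T1}(ii) may depend on the design and may use only some of these delays. Our lower bound says nothing about a single signal fixed before the pilots are drawn.

{\bf Open questions.} In the range \eqref{range} we have proved
$$
c\,\frac{(\log K)^{1/2}}{(\log\log K)^{3/2}}\le\log\frac{m^*(K,N)}K\le C(\log K\log\log K)^{1/2}.
$$
We do not know the correct power of $\log\log K$. We also do not know whether flat designs can attain the order $K\log N$ of Theorem \ref{T3}(i) when $\rho>1$.

\end{document}
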